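# Exact Limits of Joint Bandwidth Choice for Prediction With a Local Linear Generated Regressor

Claude

*Autonomous unpublished manuscript*

## Abstract

Stock returns can be predicted in two steps: a bond yield is smoothed on $d$ covariates, and the return is regressed on the fitted yield. It has been recommended to choose the first bandwidth by the accuracy of the final prediction. We determine how much this can achieve for a local linear first step and $d\ge2$. We assume independent observations with bounded responses, a smooth design, a smooth bond regression $p$ without critical points, and a smooth link with nonzero derivative. The loss is an interior weighted squared error. Bandwidths stay below a small constant, and windows contain at least of order $n^\eta$ observations.

Our lower bounds cover every data-dependent bandwidth in this range and every second step. A hold-out procedure attains them, constants included. If no partial derivative of $p$ vanishes on an open set, the rate $n^{-4/(4+d)}$ can be beaten if and only if $\sum_ja_j\partial_j^2p=F(p)$ for some function $F$ and some nonzero $a\ge0$. With a common bandwidth, a spherical kernel and a uniform design, the best error has only three possible regimes: $n^{-4/(4+d)}$, $n^{-8/(8+d)}$, and $O_P(n^{-\gamma})$ for all $\gamma<1$. With the product quartic kernel in place of a spherical one, every rate $n^{-4k/(4k+d)}$ with $1\le k\le d$ occurs.

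**Keywords:** Prediction; Generated regressors; Bandwidth choice; Lower bounds; Curse of dimensionality

**JEL:** C14; C53; G17

## 1. Introduction and Motivation

Imposing structure is the usual remedy for the curse of dimensionality. Scholz, Sperlich and Nielsen (2016) take such structure from the link between stocks and bonds. They predict the bond yield by local linear regression and use the result as a regressor for the stock return. They argue that this reduces bias and dimension. They also stress that the best bond predictor need not be the best regressor for stocks, and recommend choosing both bandwidths by the validated $R^2$ of the final step. Their theory gives consistency of the second step, but does not say how much the joint choice can gain.

The theory of nonparametric regression with generated regressors mostly concerns the link function at a fixed argument; see Sperlich (2009), Mammen et al. (2012) and the debiased estimators of Wu et al. (2026). Mammen et al. show that the first-step error enters there through its average over a level set of the bond regression $p$. This averaging damps the noise and retains the bias. In prediction the roles change. The second step can remove any error that is constant on the level sets of $p$, and what counts is the variation within them.

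The use of a second regression to reduce the bias of a first goes back at least to Park et al. (1997), who treat a single covariate. In classification, Berta et al. (2025) propose tuning a learner by its loss after recalibration, and they analyse this for high-dimensional logistic regression. The error that survives the best recalibration is known as the grouping loss (Kull and Flach, 2015). We are not aware of an earlier determination of its minimum over the bandwidths of a multivariate kernel smoother.

We study this minimum in a smooth model with independent data, in which the expected stock return is a strictly monotone function of $p$. Section 2 gives the assumptions and the range of bandwidths. There are three main findings.

First, for generic $p$ no bandwidth vector and no second step improves on the rate $n^{-4/(4+d)}$. This is the rate of direct local linear regression on all covariates, without any bond data. We obtain the exact constant.

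Second, the exceptions can be described. If no partial derivative of $p$ vanishes on an open set, they are exactly the solutions of the equations $\sum_ja_j\partial_j^2p=F(p)$ with $a\ge0$, $a\neq0$. For each of them the joint choice gains a power of $n$. They include quadratic, exponential-affine and single-index bond models.

Third, for a common bandwidth the best rate is $n^{-4k/(4k+d)}$, where $k$ is the index of the first bias coefficient that is not a function of $p$. If there is no such coefficient, every rate $n^{-\gamma}$ with $\gamma<1$ is reached. For a spherical kernel and a uniform design, $k$ can only be $1$, $2$ or $\infty$: a second step that absorbs two bias terms absorbs all of them. This is related to the classification of heat flows with invariant level surfaces (Alessandrini, 1990; Magnanini and Marini, 2016). The alternative between eigenfunctions and isoparametric functions in Section 4.1 is known from that literature.

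Section 2 sets up the problem. Section 3 gives the bounds and a procedure that attains them. Section 4 examines which rates occur, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. The prediction framework

Let $W_t\in\mathbb R^d$, $d\ge2$, be the covariates known before period $t$, let $b_t$ be the bond yield, and let $Y_t$ be the stock return. We consider

$$b_t=p(W_t)+\zeta_t,\qquad Y_t=g(p(W_t))+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

and write $m=g\circ p$. The two errors may be dependent. In particular $Y_t=b_t$ is allowed, which is the recalibration problem. Predictions are assessed with a weight function $\pi$. The following assumptions are in force throughout.

**(A1)** The triples $(W_t,b_t,Y_t)$ are i.i.d., $|b_t|,|Y_t|\le C_0$, and $E(\zeta_t|W_t)=E(\varepsilon_t|W_t)=0$.

**(A2)** The weight $\pi:\mathbb R^d\to[0,1]$ is Lipschitz, and $D=\{\pi>0\}$ is nonempty, bounded and connected. On an open set $\Omega\supset\bar D$, the covariates have a positive $C^\infty$ density $f$, the function $p$ is $C^\infty$ with $\nabla p\ne0$, and $\sigma^2(w)=\operatorname{var}(b_t|W_t=w)$ is positive and continuous. Further, $g\in C^\infty(\mathbb R)$ and $g'\neq0$ on $p(\bar D)$.

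**(A3)** The kernel $K$ is a probability density supported in $[-1,1]^d$. It has a Lipschitz gradient on $\mathbb R^d$ and is invariant under sign changes and permutations of the coordinates. We put $\kappa_j=\int u_1^jK(u)\,du$.

For a bandwidth vector $h$ let

$$|h|=h_1\cdots h_d,\qquad H=\max_jh_j,\qquad\underline h=\min_jh_j,\qquad s=(n|h|)^{-1/2}.$$

Products and quotients of vectors are taken componentwise. With $U_t=(W_t-w)/h$, $z(u)=(1,u^\top)^\top$ and $\iota=(1,0,\dots,0)^\top$, the local linear first step is $\hat p_h(w)=\iota^\top\hat S^{-1}\hat T$, where

$$\hat S=\frac1{n|h|}\sum_tK(U_t)z(U_t)z(U_t)^\top,\qquad\hat T=\frac1{n|h|}\sum_tK(U_t)z(U_t)b_t.$$

We set $\hat p_h(w)=0$ if $\hat S$ is singular.

Let $d\mu=\pi f\,dw$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. The excess weighted prediction error of a predictor $u$ is $\|u-m\|^2$. It is proportional to the shortfall of $u$ in weighted out-of-sample $R^2$. The least error that can be reached from a generated regressor $q$ is

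$$\mathcal E(q)=\inf_\phi\|m-\phi\circ q\|^2,\tag{2}$$

where $\phi$ runs over all Borel functions.

Fix $0<\eta<4/(4+d)$ and define

$$\mathcal H_n=\{h\in(0,\bar h]^d:\ n|h|\ge n^\eta\},\qquad\mathcal H_n^\circ=\{h\in\mathcal H_n:\ h_1=\dots=h_d\}.$$

All results hold for every sufficiently small $\bar h>0$. How small depends on the model and the kernel, but not on $n$. Our objects of study are

$$\mathcal E_n=\inf_{h\in\mathcal H_n}\mathcal E(\hat p_h),\qquad\mathcal E_n^\circ=\inf_{h\in\mathcal H_n^\circ}\mathcal E(\hat p_h).\tag{3}$$

These infima are taken sample by sample. Hence they bound the error of every predictor $\hat\phi\circ\hat p_{\hat h}$ with $\hat h$ in the respective set, even if $\hat\phi$ and $\hat h$ use the same data or knowledge of the true model. Since $\pi\le1$, they also bound the unweighted excess error from below. Probabilities are outer probabilities where necessary.

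## 3. Mathematical justification

We write $\ell=\log n$. Positive constants $c,C$ do not depend on $n$ or $h$ and may change from line to line. Fix a bounded open set $D'$ with $\bar D\subset D'$ and $\overline{D'}\subset\Omega$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^1}$ refer to $D'$.

We use Talagrand's inequality in the following form, which follows from Theorems 1.1 and 1.2 of Klein and Rio (2005).

**Lemma 3.1.** *Let $X_1,\dots,X_n$ be i.i.d. centred elements of a separable Hilbert space with norm at most $M$. Put $Z=\|\sum_tX_t\|$ and $\varsigma^2=n\sup_{\|u\|\le1}E\langle u,X_1\rangle^2$. For a universal constant $C$ and all $x>0$,*

$$P\Big(|Z-EZ|>C\sqrt{x(\varsigma^2+M\,EZ)}+CMx\Big)\le2e^{-x}.$$

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the $p$-measurable functions. Define a seminorm and a constant by

$$[e]=\|g'(p)(e-\Pi e)\|,\qquad V=\int K^2\cdot\int g'(p)^2\sigma^2\pi\,dw.$$

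**Lemma 3.2.** *For $B\in C^\infty(\Omega)$ the following are equivalent:*

1. *$[B]=0$.*
2. *$B$ is constant on each set $D\cap\{p=x\}$.*
3. *$B=F(p)$ on $D$ for some $F\in C_c^\infty(\mathbb R)$.*

In this case we say that $B$ is a *function of $p$*.

We next describe the bias of the first step. Put $p_h=\iota^\top S^{-1}T$, where

$$S=E\hat S=\int Kzz^\top f(w+hu)\,du,\qquad T=E\hat T=\int Kz\,(pf)(w+hu)\,du.$$

These integrals are smooth in $(w,h)$, also for zero and negative $h_j$, and $S$ is uniformly positive definite. The substitution $u_j\mapsto-u_j$ shows that $p_h$ is even in each $h_j$. Linear functions are reproduced, and $\iota^\top S^{-1}=\iota^\top/f$ at $h=0$. Taylor's formula therefore gives the familiar expansion (Ruppert and Wand, 1994)

$$p_h=p+L_{h^2}+O(H^4),\qquad L_a=\frac{\kappa_2}2\sum_{j=1}^da_j\partial_j^2p.\tag{4}$$

For a common bandwidth and every $j\ge1$ it gives

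$$p_h=p+\sum_{i=1}^jH^{2i}B_i+O(H^{2j+2}),\qquad B_1=\frac{\kappa_2}2\Delta p.\tag{5}$$

Both expansions hold in $C^1(D')$. The smooth functions $B_i$ depend on $p$, $f$ and $K$. We define

$$k=\inf\{i\ge1:\ B_i\text{ is not a function of }p\}\in\{1,2,\dots,\infty\}.\tag{6}$$

Thus $k\ge2$ if and only if $\Delta p$ is a function of $p$, whatever the design and the kernel.

The first proposition linearises (2). The expression $g'(p)(e-\Pi e)$ is familiar from index models; see Ichimura (1993) and Hahn and Ridder (2013). What we need is a remainder that holds against arbitrary second steps and involves only one derivative of $e$.

**Proposition 3.3.** *There are $c,C>0$ such that, whenever $\|e\|_{C^1}\le c$,*

$$\big|\mathcal E(p+e)-[e]^2\big|\le C\,\|e\|_{C^1}\sup_D|e|^2.$$

The second proposition shows that the noise of the first step cannot be absorbed. Put

$$\nu=\hat p_h-p_h,\qquad\xi(w)=\frac1{n|h|f(w)}\sum_tK(U_t)\zeta_t.$$

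**Proposition 3.4.** *(a) With probability tending to one, for all $h\in\mathcal H_n$ the function $\hat p_h$ is $C^1$ on $D'$ and*

$$\|\nu\|_\infty\le Cs\sqrt\ell,\qquad\|\partial_j\nu\|_\infty\le Cs\sqrt\ell/h_j,\qquad\|\nu-\xi\|_\infty\le Cs\sqrt\ell\,(H+s\sqrt\ell).$$

*(b) For each fixed bounded function $u$, uniformly over $h\in\mathcal H_n$ with $H\le\ell^{-2}$,*

$$\|g'(p)\nu\|^2=s^2(V+o_P(1)),\qquad\|\Pi\nu\|=o_P(s),\qquad\langle u,\nu\rangle=o_P(s).$$

Call $h\in\mathcal H_n$ *regular* if $s\ell^2\le\underline h\le H\le\ell^{-2}$.

**Proposition 3.5.** *Uniformly over regular $h$,*

$$\mathcal E(\hat p_h)=[L_{h^2}]^2+Vs^2+o_P(H^4+s^2).$$

*For each fixed integer $1\le j\le k$, uniformly over regular $h\in\mathcal H_n^\circ$,*

$$\mathcal E(\hat p_h)=[B_j]^2H^{4j}+Vs^2+o_P(H^{4j}+s^2).$$

For very small bandwidths the gradient of $\hat p_h$ is inconsistent, so Proposition 3.3 does not apply. We must then exclude that an irregular second step decodes $p$ from $\hat p_h$. For bandwidth vectors we use the following condition.

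**(G)** There is no $a\in[0,\infty)^d\setminus\{0\}$ for which $L_a$ is a function of $p$, and no $\partial_jp$ vanishes on a nonempty open subset of $D$.

The first requirement is generic. Take two points of $D$ and stack the components of $\nabla\partial_j^2p$ tangent to the level sets there. This gives a $2(d-1)\times d$ matrix, whose kernel contains every $a$ for which $L_a$ is a function of $p$. Full column rank is an open condition, and an arbitrarily small change of the third derivatives achieves it. For real analytic $p$ the second requirement follows from the first.

**Proposition 3.6.** *Under (G), with probability tending to one,*

$$\mathcal E(\hat p_h)\ge n^{-4/(5+d)}\ell^{-C}$$

*for all $h\in\mathcal H_n$ that are not regular. If $k<\infty$, the same holds on $\mathcal H_n^\circ$ without (G).*

These propositions lead to the main results.

**Theorem 3.7** (bandwidth vectors). *Assume (A1)–(A3) and let $\bar h$ be sufficiently small.*

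*(a) Under (G),*

$$n^{4/(4+d)}\mathcal E_n\ \xrightarrow{P}\ \min_{a\in(0,\infty)^d}\Big\{[L_a]^2+\frac V{\sqrt{a_1\cdots a_d}}\Big\}>0.$$

*(b) If $L_a$ is a function of $p$ for some $a\in[0,\infty)^d$ with exactly $i\ge1$ positive entries, then $\mathcal E_n=O_P(n^{-8/(8+2d-i)})$.*

The exponent in (b) is always larger than $4/(4+d)$.

**Theorem 3.8** (common bandwidth). *Assume (A1)–(A3), let $\bar h$ be sufficiently small, and define $k$ by (6).*

*(a) If $k<\infty$, then*

$$n^{4k/(4k+d)}\mathcal E_n^\circ\ \xrightarrow{P}\ \Big(1+\frac d{4k}\Big)V\Big(\frac{4k[B_k]^2}{dV}\Big)^{d/(4k+d)}>0.$$

*(b) If $k=\infty$, then $\mathcal E_n^\circ=O_P(n^{-\gamma})$ for every $\gamma<1$.*

The bounds can be attained by validation on stock returns. Take two further independent samples of size $N=\lceil n/\ell\rceil$, so that the total sample size is $n(1+o(1))$. Fix a degree $r\ge1$, and divide $[-C_0-1,C_0+1]$ into $J=\lceil n^{1/(2r+3)}\rceil$ equal intervals. Let $\mathcal F$ consist of the functions that are polynomials of degree at most $r$ on each interval, vanish outside, and are bounded by $C_0+1$.

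The candidate bandwidths are the elements of $\mathcal H_n$, respectively $\mathcal H_n^\circ$, whose entries are multiples of $1/n$. For each candidate, fit $\hat g_h\in\mathcal F$ by $\pi$-weighted least squares of $Y$ on $\hat p_h(W)$ in the second sample. Choose $\hat h$ to maximise the $\pi$-weighted $R^2$ of $\hat g_h\circ\hat p_h$ in the third sample, and put $\hat m=\hat g_{\hat h}\circ\hat p_{\hat h}$.

**Theorem 3.9.** *Each assertion of Theorems 3.7 and 3.8 whose rate $n^{-\gamma}$ has $\gamma<(2r+2)/(2r+3)$ remains true with $\|\hat m-m\|^2$ in place of $\mathcal E_n$, respectively $\mathcal E_n^\circ$.*

In particular, a piecewise linear second step attains the exact constant in Theorem 3.7(a), and in Theorem 3.8(a) whenever $k<d$.

Finally, we compare joint and separate tuning. Suppose that $\Delta p\not\equiv0$ on $D$, and put $V_0=\int K^2\int\sigma^2\pi\,dw$. Let $H_b$ minimise the usual asymptotic error of the bond prediction, $\|B_1\|^2H^4+V_0/(nH^d)$.

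**Corollary 3.10.** *Let $\tilde h$ be a possibly random common bandwidth whose ratio to $H_b$ tends to one in probability. Then $\mathcal E(\hat p_{\tilde h})$ has exact order $n^{-4/(4+d)}$, and*

$$\frac{\mathcal E_n^\circ}{\mathcal E(\hat p_{\tilde h})}\ \xrightarrow{P}\ \frac{(4+d)\,\theta^{d/(4+d)}}{4+d\theta},\qquad\theta=\frac{[B_1]^2\,V_0}{\|B_1\|^2\,V}.$$

For linear $g$, the number $\theta$ is the share of $\|\Delta p\|^2$ that $p$ does not explain. With $d=2$ and $\theta=1/2$, joint tuning saves less than five percent. With $\theta=0$ it saves a power of $n$.

## 4. Possible rates and examples

In this section the bandwidth is common. For every design and kernel, $k\ge2$ holds for quadratic functions, harmonic functions and single-index functions $\varphi(\alpha^\top w)$ that satisfy (A2). The two inner functions in the first simulation of Scholz et al. (2016), $x_1+x_1x_2$ and $\exp(x_3+x_4)$, are both of this exceptional kind. We now ask how large $k$ can be.

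### 4.1. Spherical kernels: three regimes

**Theorem 4.1.** *Let $K$ be spherically symmetric and let $f$ be constant on $\Omega$. Then $k\in\{1,2,\infty\}$. If $p$ is real analytic, then $k=\infty$ if and only if one of the following holds on $D$:*

1. *$\Delta p=\alpha p+\beta$ for constants $\alpha,\beta$.*
2. *Both $\Delta p$ and $|\nabla p|^2$ are functions of $p$.*

Functions of the second type are called isoparametric. By the theorem of Levi-Civita and Segre, the connected components of their level sets are pieces of hyperplanes, spheres or spherical cylinders; see Cecil and Ryan (2015).

All three regimes occur in every dimension $d\ge2$. In Table 1, $D$ is a ball whose closure lies in the open positive orthant.

**Table 1:** Best prediction error for a spherical kernel and a uniform design.

| $p(w)$ | $k$ | Separate tuning | Joint tuning |
|---|---|---|---|
| $w_1^3+\dots+w_d^3$ | $1$ | $n^{-4/(4+d)}$ | $n^{-4/(4+d)}$ |
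| $\log(2\cosh w_1+\cos w_2)$ | $2$ | $n^{-4/(4+d)}$ | $n^{-8/(8+d)}$ |
| $e^{w_1}+\dots+e^{w_d}$ | $\infty$ | $n^{-4/(4+d)}$ | $O_P(n^{-\gamma})$, all $\gamma<1$ |

In the first row, $\nabla L_a$ is a constant nonzero vector for $a\ne0$, while the direction of $\nabla p$ varies. So even (G) holds. The second row is the solution of Liouville's equation used by Stuart (1967). It satisfies

$$\Delta p=3e^{-2p},\qquad|\nabla p|^2=1-2e^{-p}\cos w_2-3e^{-2p}.$$

Since $\partial_1p\ne0$, the function $\cos w_2$ is not a function of $p$. Hence $k\ge2$, but neither condition of Theorem 4.1 holds. In the third row, $\Delta p=p$.

### 4.2. The product quartic kernel

Spherical symmetry cannot be dropped from Theorem 4.1 when $d\ge3$. Scholz et al. use the quartic kernel in their application, and its product version has intermediate regimes.

**Proposition 4.2.** *Let $K(u)=\prod_j\frac{15}{16}(1-u_j^2)_+^2$ and let $f$ be constant on $\Omega$. For each $k_0\in\{1,\dots,d\}$ there are $\alpha,\beta\in(0,\infty)^d$ such that $p(w)=e^{\alpha^\top w}+e^{\beta^\top w}$ has $k=k_0$.*

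### 4.3. General designs

When the level sets are connected, a gap remains for every kernel, even if the design density is chosen to suit $p$.

**Theorem 4.3.** *For every kernel satisfying (A3) there is an integer $k^*$, depending only on $K$ and $d$, with the following property. In every model satisfying (A2) whose level sets $D\cap\{p=x\}$ are connected, either $k\le k^*$ or $k=\infty$.*

## 5. Concluding remarks and outlook

In model (1), the effect of joint bandwidth choice is decided by the geometry of the bond regression. Under (G) it can improve only the constant, and the error keeps its $d$-dimensional order. If $p$ solves one of the semilinear equations of Theorem 3.7(b), it gains a power of $n$. Validation on the final response finds this gain without knowing the equation.

The lower bounds concern the two-step method with a local linear first step and the generated variable as the only second-step regressor. They are not minimax bounds over all estimators. We have not treated serial dependence, boundary effects, or bandwidths outside $\mathcal H_n$. Attainment is proved for hold-out validation with a piecewise polynomial second step, not for leave-one-out validation. The proof of Theorem 4.3 gives no value for $k^*$. For the product quartic kernel we know only that $d\le k^*<\infty$.

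## Appendix A. Proofs

Let $X$ be a smooth, compactly supported vector field that equals $\nabla p/|\nabla p|^2$ on $D'$. On $\mathcal H_n$ we have $s\le n^{-\eta/2}$ and $\underline h\ge1/n$.

**Proof of Lemma 3.2.** Statement 3 implies the other two. Either of the other two gives $B=F(p)$ almost everywhere on $D$ for some $F$. Near each point of $D$ we can use $x=p$ as one of $d$ smooth coordinates. By continuity, $B$ depends only on $x$ in each coordinate box. The smooth functions of $x$ obtained in this way agree with $F$ almost everywhere, and hence with each other where their intervals overlap.

So $B=F(p)$ on $D$ with $F$ smooth on the open interval $p(D)$. Each derivative $F^{(j)}(p)=(X\cdot\nabla)^jB$ is bounded. Therefore $F$ is smooth up to the endpoints and has an extension in $C_c^\infty(\mathbb R)$. $\square$

**Proof of Proposition 3.3.** Put $\epsilon=\sup_D|e|$ and $\delta=\|e\|_{C^1}\ge\epsilon$. The case $\epsilon=0$ is trivial. Compose $e$ with a smooth 1-Lipschitz function that is the identity on $[-\epsilon,\epsilon]$ and is bounded by $2\epsilon$. Then multiply by a fixed cutoff that equals one on $D$. This leaves $e$ unchanged on $D$. We may thus assume that $e$ has compact support in $D'$, $|e|\le2\epsilon$ and $|\nabla e|\le C\delta$.

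Let $\Phi_t$ be the flow of $X$, and put $\Gamma(w)=\Phi_{e(w)}(w)$. Then $|\Gamma(w)-w|\le C\epsilon$, and the Jacobian matrix of $\Gamma$ is within $C\delta$ of the identity on all of $\mathbb R^d$. For small $\delta$, the map $\Gamma$ is therefore a $C^1$ diffeomorphism of $\mathbb R^d$ with $\Gamma(D)\subset D'$. Since $X\cdot\nabla p=1$ on $D'$,

$$p\circ\Gamma=p+e=:q\qquad\text{on }D.$$

Put $R=g(q)-g(p)$ and $R_0=g'(p)e$. Then

$$\mathcal E(q)=\inf_\phi\|R-\phi(q)\|^2,\qquad[e]^2=\inf_\phi\|R_0-\phi(p)\|^2.$$

By truncation, both infima may be restricted to $|\phi|\le C\epsilon$. We have $R=R_0+O(\epsilon^2)$, and $R_0$ is $C\delta$-Lipschitz. Hence

$$R-\phi(q)=\{R_0-\phi(p)\}\circ\Gamma+O(\epsilon\delta)\qquad\text{on }D.$$

The image of $\mu$ under $\Gamma$ is concentrated on $D'$. As $\pi f$ is Lipschitz, its density differs from $\pi f$ by at most $C\delta$. It follows that

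$$\|R-\phi(q)\|^2=\|R_0-\phi(p)\|^2+O(\epsilon^2\delta),$$

uniformly over $|\phi|\le C\epsilon$. Taking infima proves the claim. $\square$

**Proof of Proposition 3.4.** All sums below are Lipschitz in $(w,h)$ with constant at most $n^C$. Suppose that a bound holds at each parameter value outside probability $n^{-M}$, with $M$ as large as we wish. It then holds uniformly, by a union bound over a net of polynomial size. We call this the net argument.

(a) Let $A_t$ be bounded i.i.d. variables that vanish unless $U_t\in[-1,1]^d$. Their variance is at most $C|h|$. Bernstein's inequality and the net argument give, for the summands used here,

$$\Big|\frac1{n|h|}\sum_t(A_t-EA_t)\Big|\le Cs\sqrt\ell\tag{A.1}$$

uniformly, with probability tending to one. This applies to the entries of $\hat S-S$ and $\hat T-T$, and to $h_j$ times their derivatives in $w_j$. In particular $\hat S^{-1}$ exists and is bounded, and $\partial_j\hat S^{-1}=O(1+s\sqrt\ell/h_j)$. With $\vartheta=S^{-1}T$ we have

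$$\nu=\iota^\top\hat S^{-1}\{(\hat T-T)-(\hat S-S)\vartheta\},$$

which gives the first two bounds. The expression in braces equals

$$\frac1{n|h|}\sum_tK(U_t)z(U_t)\zeta_t+\frac1{n|h|}\sum_tK(U_t)z(U_t)\{p(W_t)-z(U_t)^\top\vartheta\}.$$

Both sums are centred. Since $\vartheta=p(w)\iota+O(H)$, the summands of the second sum are $O(H)$. By (A.1), the two terms are $O(s\sqrt\ell)$ and $O(Hs\sqrt\ell)$. The third bound follows from $\iota^\top\hat S^{-1}=\iota^\top/f+O(H+s\sqrt\ell)$.

(b) By (a), we may replace $\nu$ by $\xi$. Write $g'(p)\xi=\sum_tX_t$ in $L^2(\mu)$. Then $\|X_t\|\le Cs/\sqrt n$. Convolution with a probability density is a contraction in $L^2(\mathbb R^d)$, so $\varsigma^2\le C/n=Cs^2|h|$ in Lemma 3.1. Moreover,

$$E\xi(w)^2=s^2\Big\{\frac{\sigma^2(w)}{f(w)}\int K^2+o(1)\Big\}$$

uniformly. Thus $Z=\|g'(p)\xi\|$ satisfies $EZ^2=s^2(V+o(1))$. Lemma 3.1 gives

$$|Z-EZ|\le Cs\Big\{\sqrt{x(|h|+n^{-1/2})}+xn^{-1/2}\Big\}\tag{A.2}$$

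outside probability $2e^{-x}$. Here $|h|\le\ell^{-4}$. Integrating the tail gives $\operatorname{var}Z=o(s^2)$, so $EZ=s(\sqrt V+o(1))$. The first assertion follows with $x=M\ell$ and the net argument.

As $\Pi$ is a contraction, (A.2) also holds for $Z=\|\Pi\xi\|$. It remains to bound the mean of this variable. Let $\mu_x$ be the conditional law of $w$ given $p=x$ under the normalised measure $\mu$. The covariance of $\xi(w)$ and $\xi(w')$ is $O(s^2)$, and it vanishes when $|w-w'|_\infty>2H$. Therefore

$$E\|\Pi\xi\|^2\le Cs^2\int\mu_{p(w)}\{w':|w'-w|_\infty\le2\ell^{-2}\}\,\mu(dw).$$

Since $d\ge2$ and $\nabla p\ne0$, the coarea formula shows that the $\mu_x$ have no atoms. The integral tends to zero by dominated convergence.

Finally, $\langle u,\xi\rangle$ is an average of $n$ bounded, centred, independent variables. By Hoeffding's inequality and the net argument it is $O_P(\sqrt{\ell/n})=o_P(s)$, uniformly. $\square$

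**Proof of Proposition 3.5.** For the second assertion, write $B_i=F_i(p)$ on $D$ for $i<j$, with $F_i\in C_c^\infty(\mathbb R)$. Put

$$\psi(x)=x+\sum_{i<j}H^{2i}F_i(x),\qquad\beta_h=H^{2j}B_j.$$

For the first assertion, put $j=1$, $\psi(x)=x$ and $\beta_h=L_{h^2}$. In both cases $\psi$ is a diffeomorphism of $\mathbb R$ for small $\bar h$. Thus $\mathcal E(\hat p_h)=\mathcal E(p+e)$ with $e=\psi^{-1}(\hat p_h)-p$.

Suppose that $\underline h\ge s\ell^2$, and work on the event of Proposition 3.4(a). By (4), (5) and the mean value theorem,

$$\|e\|_{C^1}\le C(H^2+\ell^{-3/2}),\qquad\sup_D|e-\beta_h-\nu|\le CH^2(H^{2j}+s\sqrt\ell).$$

Proposition 3.3 now yields

$$\big|\mathcal E(\hat p_h)-[\beta_h+\nu]^2\big|\le C(H^2+\ell^{-3/2})(H^{4j}+s^2\ell).\tag{A.3}$$

For regular $h$ the right-hand side is $o(H^{4j}+s^2)$. Further,

$$[\beta_h+\nu]^2=[\beta_h]^2+[\nu]^2+2\langle g'(p)^2(\beta_h-\Pi\beta_h),\nu\rangle.$$

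The function $\beta_h$ is a combination of at most $d$ fixed bounded functions with coefficients $O(H^{2j})$. By Proposition 3.4(b), the last term is $o_P(H^{2j}s)$ and $[\nu]^2=s^2(V+o_P(1))$. $\square$

**Proof of Proposition 3.6.** We work on the event of Proposition 3.4(a). Let $\mathcal A=\{a\in[0,1]^d:\max_ja_j=1\}$. This set is compact, and $\min_{a\in\mathcal A}[L_a]>0$ under (G).

*Step 1: large bandwidths.* Let $\underline h\ge s\ell^2$ and $H>\ell^{-2}$. Use (A.3), with $j=1$ under (G) and $j=k$ for a common bandwidth. Then $[\beta_h]\ge cH^{2j}$ and $s\sqrt\ell=o(H^{2j})$. For small $\bar h$ and large $n$ we obtain $\mathcal E(\hat p_h)\ge cH^{4j}\ge c\ell^{-8j}$, which suffices.

From now on $\underline h<s\ell^2$. Put $\rho=\max(s,H^2)$. Then

$$1=ns^2|h|\le ns^2\underline hH^{d-1}\le n\ell^2\rho^{(d+5)/2},$$

so that

$$\rho^2\ge(n\ell^2)^{-4/(5+d)}.\tag{A.4}$$

Fix $j$ with $h_j=H$ and $\partial_jp\not\equiv0$ on $D$. Such an index exists in both cases of the proposition, and there are only $d$ choices. Write $w=(t,y)$ with $t=w_j$. A *line* is a set on which $y$ is constant.

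*Step 2: a crossing inequality.* Let $D_0\subset D$ be a fixed compact set, and let $q$ be $C^1$ with $|\partial_jq|\le\Lambda$ on $D_0$. Suppose that for each $x$ in an interval $I$ there are sets $E_x^\pm\subset D_0\cap\{q=x\}$ with two properties:

- Each of them meets all lines in some set of $y$-measure at least $\lambda$.
- They satisfy $\inf_{E_x^+}p-\sup_{E_x^-}p\ge\delta$.

Then

$$\mathcal E(q)\ge c\,|I|\,\lambda\,\delta^2/\Lambda.\tag{A.5}$$

Indeed, $|g'|\ge c$ on the interval $p(\bar D)$. Whatever the value of $\phi(x)$, we therefore have $|m-\phi(x)|\ge c\delta/2$ throughout one of the two sets. The one-dimensional area formula and Tonelli's theorem give

$$\Lambda\int_{D_0}(m-\phi(q))^2dw\ \ge\ \int_I\int\sum_{t:\,(t,y)\in D_0,\ q(t,y)=x}\{m(t,y)-\phi(x)\}^2\,dy\,dx\ \ge\ c|I|\lambda\delta^2.$$

Since $\pi f\ge c$ on $D_0$, this proves (A.5). For $q=\hat p_h$ we may take $\Lambda=C(1+s\sqrt\ell/H)$.

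*Step 3: the case $H^2>s\ell$.* For a common bandwidth and large $n$ this case does not occur, because then $H^2<s^2\ell^4$. So assume (G).

Fix $a^0\in\mathcal A$. By Lemma 3.2 there are $w^\pm\in D$ with $p(w^+)=p(w^-)$ and $L_{a^0}(w^-)>L_{a^0}(w^+)$. The set $D^*$ of points of $D$ at which all partial derivatives of $p$ are nonzero is open and dense. As $p$ is an open map, the parts of $D^*$ near $w^+$ and near $w^-$ have images that are open and dense near the common value. These images intersect, so we may assume $w^\pm\in D^*$.

Choose small closed cubes $Q^\pm\subset D$ around $w^\pm$ such that $\inf_{Q^-}L_a-\sup_{Q^+}L_a\ge c$ for all $a$ near $a^0$. Since $\partial_jp(w^\pm)\ne0$, there is an interval $I$ around $p(w^\pm)$ with the following property. In each cube, on a set of lines of positive measure, $p$ takes values below $\inf I-c$ and above $\sup I+c$. Finitely many neighbourhoods of points $a^0$ cover $\mathcal A$, so all constants can be chosen uniformly.

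Apply this with $a=h^2/H^2$. For small $\bar h$ and large $n$ we have $|\hat p_h-p|<c$. Each of the chosen lines therefore meets $\{\hat p_h=x\}$ inside its cube, for every $x\in I$. On this level set,

$$p=x-H^2L_a+O(H^4+s\sqrt\ell),$$

and $s\sqrt\ell<H^2/\sqrt\ell$. Thus (A.5) applies with $E_x^\pm=Q^\pm\cap\{\hat p_h=x\}$, $\delta=cH^2$ and $\Lambda\le C$. It gives $\mathcal E(\hat p_h)\ge cH^4=c\rho^2$, and (A.4) finishes this case.

*Step 4: the case $H^2\le s\ell$.* Choose $w^0=(t^0,y^0)\in D$ with $\partial_jp(w^0)\ne0$. On a fixed closed cube $D_0\subset D$ around $w^0$ we have $|\partial_jp_h|\ge c$. Let $Q=\{y:|y-y^0|_\infty\le\ell^{-2}\}$. For $y\in Q$ and $|x-p_h(w^0)|\le2\ell^{-2}$, the line $y$ has a unique point $w(x,y)\in D_0$ at which $p_h=x$. This point lies within $C\ell^{-2}$ of $w^0$.

We claim that, with probability tending to one,

$$\operatorname{Leb}\{y\in Q:\ \pm\nu(w(x,y))\ge s\}\ge c\operatorname{Leb}(Q)\tag{A.6}$$

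for both signs and all such $x$ and $h$.

Condition on the covariates. By (A.1), with probability tending to one, the conditional variance of $\xi(w)$ lies between $cs^2$ and $Cs^2$ for all $w$ and $h$. The summands of $\xi(w)$ are conditionally independent, centred and bounded by $Cs^2$. Let $\chi$ be a Lipschitz function with $1_{[3,\infty)}\le\chi\le1_{[2,\infty)}$. By the Berry–Esseen theorem, the conditional mean of $\chi(\pm\xi(w)/s)$ is at least a constant $2c>0$.

Divide $Q$ into congruent cubes with side between $3H$ and $6H$. Group them into $2^{d-1}$ classes by the parities of their indices. Within a class, the averages of $\chi(\pm\xi(w(x,y))/s)$ over different cubes involve disjoint sets of errors, so they are conditionally independent. Since $H^2\le\ell n^{-\eta/2}$, each class contains at least $n^{c'}$ cubes for some $c'>0$. By Hoeffding's inequality, the average over $Q$ is at least $3c/2$ outside probability $C\exp(-c''n^{c'})$. This average is $n^C$-Lipschitz in $(x,h)$, so the net argument shows that it is at least $c$ for all $(x,h)$. As $\|\nu-\xi\|_\infty\le s$ for large $n$, (A.6) follows.

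Now let $|x-p_h(w^0)|\le\ell^{-2}$. If $\nu(w(x-s,y))\ge s$, then $\hat p_h\ge x$ at $w(x-s,y)$. On the other hand, $\hat p_h<x$ at $w(x-s\ell,y)$. Between these two points lies a point with $\hat p_h=x$ and $p_h\le x-s$. In the same way, if $\nu(w(x+s,y))\le-s$, the line contains a point with $\hat p_h=x$ and $p_h\ge x+s$.

All these points lie within $C\ell^{-2}$ of $w^0$, where $p_h-p$ varies by at most $CH^2\ell^{-2}=o(s)$. By (A.6), we can apply (A.5) with $\delta=s$, $|I|=2\ell^{-2}$ and $\lambda=c\ell^{-2(d-1)}$. This gives

$$\mathcal E(\hat p_h)\ge\ell^{-C}\min(s^2,sH).$$

If $s\le H$, we use $s\ge\rho/\ell$ and (A.4). If $s>H$, then

$$sH\ge\max\big(H^2,\ n^{-1/2}H^{1-d/2}\big)\ge n^{-2/(2+d)}\ge n^{-4/(5+d)}.$$

The middle inequality follows by comparing $H$ with $n^{-1/(2+d)}$ and using $d\ge2$. $\square$

**Proof of Theorems 3.7 and 3.8.** We begin with the two parts (a). Under (G), substitute $h_j^2=a_jn^{-2/(4+d)}$. Then

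$$[L_{h^2}]^2+Vs^2=n^{-4/(4+d)}\big\{[L_a]^2+V(a_1\cdots a_d)^{-1/2}\big\}.$$

Since $[L_a]\ge c\max_ja_j$, the expression in braces attains a positive minimum on $(0,\infty)^d$. For a common bandwidth, $[B_k]^2H^{4k}+V/(nH^d)$ is minimal at $H^{4k+d}=dV/(4kn[B_k]^2)$, where it has the stated value.

In both cases the minimiser is regular for large $n$, and the remainder in Proposition 3.5 is uniformly of smaller order than the leading terms. By Proposition 3.6, the bandwidths that are not regular have errors of larger order. This proves both limits.

For Theorem 3.7(b), write $L_a=F(p)$ and put $\tau=n^{-1/(8+2d-i)}$. Take $h_j=\sqrt{a_j}\,\tau$ if $a_j>0$ and $h_j=\tau^2$ otherwise. Then $h\in\mathcal H_n$ for large $n$, and $s\asymp\tau^4$. With $\psi(x)=x+\tau^2F(x)$, expansion (4) gives $p_h=\psi(p)+O(\tau^4)$ on $D$. By Proposition 3.4,

$$\|g\circ\psi^{-1}(\hat p_h)-m\|=O_P(\tau^4+s)=O_P(\tau^4).$$

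For Theorem 3.8(b), choose $j$ with $4j/(4j+d)\ge\gamma$. Put $H=n^{-1/(4j+d)}$, and take $\psi$ from the proof of Proposition 3.5. The same argument gives the bound $O_P(H^{2j})$ for the norm. $\square$

**Proof of Theorem 3.9.** The lower bounds hold by (3). For the upper bounds, let $h$ be the deterministic bandwidth from the preceding proof, rounded to the grid. Rounding changes $s$ by a factor $1+o(1)$ and does not affect the bias estimates.

We first find a good smooth second step $\phi_n$. In the two parts (b), take $\phi_n=g\circ\psi^{-1}$ as above. In the parts (a), use $\psi$ and $\beta_h$ from the proof of Proposition 3.5, with $j=1$ or $j=k$. The function $H^{-2j}\beta_h$ converges uniformly on $D$ to a fixed function $B$. Given $\epsilon>0$, choose $G\in C_c^\infty(\mathbb R)$ with $\|G(p)-\Pi B\|\le\epsilon$, and put $\phi_n=g\circ(\psi+H^{2j}G)^{-1}$. Uniformly on $D$,

$$\phi_n(\hat p_h)-m=\{g'(p)+o_P(1)\}\{\beta_h-H^{2j}G(p)+\nu+O(H^{2j+2})\}.$$

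Since $\|\Pi\nu\|=o_P(s)$ and $s\asymp H^{2j}$,

$$\|\phi_n(\hat p_h)-m\|\le[\beta_h+\nu]+(C\epsilon+o_P(1))s.\tag{A.7}$$

Here $[\beta_h+\nu]^2$ is asymptotically equal to the optimal value.

We may change $g$ outside a neighbourhood of $p(\bar D)$ so that it has compact support and $|g|\le C_0+1/2$. The derivatives of $\phi_n$ up to order $r+1$ are bounded uniformly in $n$. By Taylor's formula, for large $n$ some element of $\mathcal F$ is within $O(J^{-r-1})$ of $\phi_n$ on $[-C_0-1,C_0+1]$. This interval contains $\hat p_h(D)$ with probability tending to one.

It remains to control the two selection steps. For a predictor $u$ bounded by $C_0+1$, put $x_u=\|u-m\|$. The variable

$$Z_u=\pi(W)\{(Y-u(W))^2-(Y-m(W))^2\}$$

is bounded, has mean $x_u^2$, and has variance at most $Cx_u^2$. Consider $M$ such predictors and a fresh sample of size $N$. By Bernstein's inequality, with probability tending to one all sample means satisfy

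$$|\bar Z_u-x_u^2|\le2\delta x_u+\delta^2,\qquad\delta=C\sqrt{(\log M+\ell)/N}.$$

A minimiser $\hat u$ of $\bar Z_u$ then has $x_{\hat u}\le\min_ux_u+4\delta$.

The class $\mathcal F$ has a $1/n$-net in the supremum norm with $\log M\le CJ\ell$. The same bounds therefore hold on all of $\{\phi\circ\hat p_h:\phi\in\mathcal F\}$, with $\delta=C\sqrt{J\ell/N}$. We apply this to the second sample. We then apply the finite version, with $M\le n^d$, to the third sample. Each time we condition on the earlier samples. The result is

$$\|\hat m-m\|\le\|\phi_n(\hat p_h)-m\|+O_P\big(\ell\,n^{-(r+1)/(2r+3)}\big).$$

The last term is $o_P(n^{-\gamma/2})$. Since $\epsilon$ in (A.7) is arbitrary, the theorem follows. $\square$

**Proof of Corollary 3.10.** We have $H_b^{4+d}=dV_0/(4n\|B_1\|^2)$. Proposition 3.5 with $j=1$ gives

$$\mathcal E(\hat p_{\tilde h})=(1+o_P(1))\Big(1+\frac{d\theta}4\Big)\frac V{nH_b^d}.$$

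If $\theta>0$, then $k=1$. The jointly optimal bandwidth is $H_*=\theta^{-1/(4+d)}H_b$, and $\mathcal E_n^\circ=(1+o_P(1))(1+d/4)V/(nH_*^d)$. Division gives the limit. If $\theta=0$, then $k\ge2$, and the ratio tends to zero by Theorem 3.8. $\square$

**Proof of Theorem 4.1.** For constant $f$ the matrix $S$ is diagonal, so $p_h(w)=\int K(u)p(w+Hu)\,du$. Spherical symmetry gives $\int(u^\top v)^{2j}K(u)\,du=\kappa_{2j}(v^\top v)^j$ for all $v$. Hence

$$B_j=\frac{\kappa_{2j}}{(2j)!}\,\Delta^jp.$$

Suppose that $k\ge3$, and write $\Delta p=F_1(p)$. Whenever $\Delta^jp=F_j(p)$ on $D$, the chain rule gives

$$\Delta^{j+1}p=F_j'(p)F_1(p)+F_j''(p)|\nabla p|^2.\tag{A.8}$$

Let $O$ be the set of levels $x\in p(D)$ for which $|\nabla p|$ is not constant on $D\cap\{p=x\}$. This set is open, because $p$ is an open map. Since $\Delta^2p$ is a function of $p$, (A.8) with $j=1$ forces $F_1''=0$ on $O$.

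Assume inductively that $\Delta^jp=F_j(p)$ with $F_j''=0$ on $O$. The last term of (A.8) vanishes on the levels in $O$ and is constant on every other level set. By Lemma 3.2, $\Delta^{j+1}p=F_{j+1}(p)$ with smooth $F_{j+1}$. On $O$ we have $F_{j+1}=F_j'F_1$, the product of a locally constant and a locally affine function. So $F_{j+1}''=0$ on $O$. This completes the induction and shows that $k=\infty$.

Now let $p$ be analytic and $k=\infty$. If $O$ is empty, the second condition of the theorem holds. Otherwise the analytic function $F_1''(p)=(X\cdot\nabla)^2\Delta p$ vanishes on a nonempty open subset of $D$, and hence on $D$. This is the first condition. Conversely, either condition gives $k\ge3$ by (A.8), and therefore $k=\infty$. $\square$

**Proof of Proposition 4.2.** Let $z_1,z_2,\dots$ be the positive zeros of the Bessel function $J_{5/2}$. By Poisson's integral and the product formula for Bessel functions (Watson, 1944), the univariate quartic kernel has the moment generating function

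$$M(t)=\prod_{l\ge1}(1+t^2/z_l^2).$$

Near zero, therefore, $\log M(t)=\sum_{i\ge1}c_it^{2i}$ with $c_i=(-1)^{i-1}i^{-1}\sum_lz_l^{-2i}\ne0$. Smoothing multiplies $e^{\alpha^\top w}$ by

$$\prod_jM(H\alpha_j)=\exp\Big(\sum_{i\ge1}c_iH^{2i}P_i(\alpha)\Big),\qquad P_i(\alpha)=\sum_j\alpha_j^{2i}.$$

Choose $\alpha$ with distinct positive entries. The Jacobian determinant of $(P_1,\dots,P_d)$ at $\alpha$ is a nonzero multiple of a Vandermonde determinant. Hence there is a nearby $\beta$ with $P_{k_0}(\beta)\ne P_{k_0}(\alpha)$ and $P_i(\beta)=P_i(\alpha)$ for all other $i\le d$. These two positive vectors are distinct and share at least one power sum, so they are linearly independent.

Comparing gradients shows that $xe^{\alpha^\top w}+ye^{\beta^\top w}$ is a function of $p$ if and only if $x=y$. The power series of the two multipliers first differ at $H^{2k_0}$. Thus $k=k_0$. $\square$

**Proof of Theorem 4.3.** Let $\mathcal R$ be the ring of real polynomials in two indeterminates $p,f$ and all their formal partial derivatives in $d$ variables. We use the Ritt–Raudenbush basis theorem: every increasing chain of radical ideals of $\mathcal R$ that are closed under differentiation is eventually constant. We also use that the radical of a differential ideal of $\mathcal R$ is again a differential ideal. For both facts see Kolchin (1973).

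At $H=0$ the matrix $S$ is $f$ times a fixed invertible matrix. Inverting its Taylor series shows that each $B_j$ is an element of $\mathcal R$ divided by a power of $f$, with coefficients that depend only on $K$. For suitable integers $N_j$, therefore,

$$Q_{j,a,b}=f^{N_j}(\partial_aB_j\,\partial_bp-\partial_bB_j\,\partial_ap)\in\mathcal R,\qquad1\le a,b\le d.$$

Let $\mathcal I_i$ be the radical of the differential ideal generated by all $Q_{j,a,b}$ with $j\le i$. The chain $\mathcal I_1\subset\mathcal I_2\subset\cdots$ is constant from some index $k^*$ on, and this index depends only on $K$ and $d$.

Consider a model with $k>k^*$. All $Q_{j,a,b}$ with $j\le k^*$ vanish identically on $D$. So do their derivatives, and hence so does every element of $\mathcal I_{k^*}$. This ideal contains the $Q_{j,a,b}$ for all $j$. Thus every $\nabla B_j$ is parallel to $\nabla p$, and every $B_j$ is constant on the connected level sets of $p$. By Lemma 3.2, $k=\infty$. $\square$
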